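# Exact conditions for closedness of the solution map of parametric equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Pseudomonotonicity in the sense of Brézis is the usual hypothesis ensuring that weak limits of solutions of perturbed equilibrium problems are solutions. We ask whether this conclusion forces the hypothesis. We consider bifunctions on a Banach space that vanish on the diagonal, are convex in the second variable and are uniformly bounded on bounded sets. For them we give the exact condition for sequential closedness of the solution map under all Mosco perturbations of convex domains and all norm perturbations of the load. A bounded demicontinuous operator is shown to be pseudomonotone if and only if the solution map is closed on every fixed weakly compact convex set when the load moves along any line. A polynomial example shows that this one real parameter cannot be removed. For scalar operators in divergence form with Carathéodory coefficients of standard growth, we characterize pseudomonotonicity through the coefficients.

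**Keywords** Equilibrium problems · Pseudomonotonicity · Mosco convergence · Hadamard well-posedness · Leray–Lions operators

**Mathematics Subject Classification** 49J40 · 47H05 · 49K40 · 35J87

## 1 Introduction

Stability theorems for equilibrium problems usually assume that the limit problem is pseudomonotone, and then deduce that the solution map is closed. In this paper we go in the opposite direction. We first fix the setting.

Let $X$ be a real Banach space and $P=\mathbb N\cup\{\infty\}$. Throughout, the functions $f_p:X\times X\to\mathbb R$, $p\in P$, satisfy:

**(F)** $f_p(u,u)=0$ and $f_p(u,\cdot)$ is convex for all $u$ and $p$, and the $f_p$ are bounded on bounded sets, uniformly in $p$.

For a nonempty closed convex *domain* $D\subset X$ and a *load* $\ell\in X^*$ we consider the problem

$(EP)_p$ Find $u\in D$ such that
$$f_p(u,v)\ge\langle \ell,v-u\rangle,\qquad \forall v\in D.$$

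Its solution set, which may be empty, is denoted by $S_p(D,\ell)$. Variational inequalities correspond to $f_p(u,v)=\langle A_pu,v-u\rangle$ with $A_p:X\to X^*$.

The symbol $(k_n)$ always denotes a strictly increasing sequence in $\mathbb N$. Given data $(D_p,\ell_p)_{p\in P}$, the solution map is *closed at* $\infty$ if
$$u_n\in S_{k_n}(D_{k_n},\ell_{k_n}),\quad u_n\rightharpoonup u\quad\Longrightarrow\quad u\in S_\infty(D_\infty,\ell_\infty).$$

Mosco [22] proved closedness for monotone operators. Extensions under weaker monotonicity assumptions can be found in [6,8,15,21]. Our starting point is the theorem of Bogdan and Kolumbán [7]. It gives closedness when the domains converge in Mosco's sense, the limit bifunction is topologically pseudomonotone, and a compatibility condition (C) holds. They apply it to differential operators of Višik type with strictly monotone flux, and show by examples that the last two hypotheses cannot simply be deleted. This leaves the question: *what does closedness itself require of the data?*

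The closest converse we know concerns existence. Ernst and Théra [11] proved that a bounded *linear* operator on a Hilbert space is pseudomonotone exactly when its variational inequalities are solvable on all nonempty closed bounded convex sets. That equivalence fails for nonlinear operators (Example 5). We show that closedness gives a converse for nonlinear problems in every Banach space.

- Under (F), closedness for all convergent domains and loads is equivalent to a linearized pseudomonotonicity condition (L) (Theorem 1). For operators, this forces the limit to be pseudomonotone, whichever approximations are used (Corollary 1).
- Under an additional upper semi-continuity assumption in the norm topology, it suffices to test *fixed* domains and loads $\ell+th$ with $t\in\mathbb R$ (Theorem 4). For a bounded demicontinuous operator, generalized Hadamard well-posedness of all these problems is equivalent to pseudomonotonicity in the weak topology, and to the property $(S_+)$ in the norm topology (Corollary 3).
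- For scalar operators $-\operatorname{div}a(x,u,\nabla u)+a_0(x,u,\nabla u)$ with Carathéodory coefficients of standard growth, we find the exact substitute for strict monotonicity (Theorem 2). Roughly, $a_0$ must be affine where $a$ fails to be strictly monotone. For coefficients independent of $x$, this is needed only at almost every level of $u$, except at zero gradient, where it is needed at every level (Theorem 3).

The last item has a long history. Strict monotonicity of the flux is the classical assumption of Leray and Lions [19], and the necessity of monotonicity goes back to Boccardo and Dacorogna [5]. Strictness can be relaxed when the lower order term has a special dependence on the gradient, see [1,13,18]. Young measures were used for weakly monotone fluxes by Hungerbühler [14]. To our knowledge, the exact condition on $a_0$ is new.

Section 2 collects definitions and tools. Section 3 treats moving domains, Sect. 4 differential operators, and Sect. 5 constant domains. Unlike [7], we work with sequences, and we do not treat nonconvex domains or elliptic systems. Every failure of closedness that we construct is also a failure for nets.

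## 2 Definitions and auxiliary results

**Definition 1** ([4,9]) A function $f:X\times X\to\mathbb R$ is *topologically pseudomonotone* if $u_n\rightharpoonup u$ and $\liminf_n f(u_n,u)\ge0$ imply $\limsup_n f(u_n,v)\le f(u,v)$ for all $v\in X$. An operator $A:X\to X^*$ is *pseudomonotone* if $(u,v)\mapsto\langle Au,v-u\rangle$ has this property.

Taking $v=u$ and then $v=u\pm w$, we see that $A$ is pseudomonotone if and only if
$$u_n\rightharpoonup u,\qquad \limsup_n\langle Au_n,u_n-u\rangle\le0 \tag{1}$$
imply
$$\langle Au_n,u_n-u\rangle\to0,\qquad Au_n\overset{*}{\rightharpoonup}Au. \tag{2}$$
The operator is of class $(S_+)$ if (1) implies $u_n\to u$. It is *bounded* if it maps bounded sets to bounded sets, and *demicontinuous* if $u_n\to u$ implies $Au_n\overset{*}{\rightharpoonup}Au$.

**Definition 2** ([22]) We write $D_n\xrightarrow{M}D_\infty$ if every weak limit of points $u_n\in D_{k_n}$ lies in $D_\infty$, and every point of $D_\infty$ is a norm limit of points $v_n\in D_n$.

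By (F), each $f_p(u,\cdot)$ is continuous. Its subdifferential at $u$ is
$$T_p(u)=\{\chi\in X^*:\ \langle\chi,v-u\rangle\le f_p(u,v),\ \forall v\in X\}.$$
These sets are nonempty, and they are bounded uniformly for $p\in P$ and $u$ in a bounded set. For variational inequalities, $T_p(u)=\{A_pu\}$.

**Lemma 1** *A point $u\in D$ belongs to $S_p(D,\ell)$ if and only if some $\chi\in T_p(u)$ satisfies $\langle\chi-\ell,v-u\rangle\ge0$ for all $v\in D$.*

*Proof* The point $u$ is a solution exactly when it minimizes the continuous convex function $f_p(u,\cdot)-\ell$ on $D$. Apply the Moreau–Rockafellar sum rule. □

The following results are used only in Sect. 4.

**Proposition 1** ([12,17,23]) *Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain, $1<q<\infty$, and $u\in W^{1,q}(\Omega)$. Call a measurable family $(\nu_x)_{x\in\Omega}$ of probability measures on $\mathbb R^N$ admissible for $u$ if $\nu_x$ has barycenter $\nabla u(x)$ a.e. and $\int_\Omega\int|\lambda|^q\,d\nu_x\,dx<\infty$.*

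*(a) If $u_n\rightharpoonup u$ in $W^{1,q}(\Omega)$, then a subsequence generates an admissible family in the following sense. For a Carathéodory function $F$, put $\bar F(x)=\int F(x,u(x),\lambda)\,d\nu_x(\lambda)$. If the functions $F(\cdot,u_n,\nabla u_n)$ are equi-integrable, they converge weakly in $L^1$ to $\bar F$. If $F\ge0$, then $\liminf_n\int_\Omega F(x,u_n,\nabla u_n)\,dx\ge\int_\Omega\bar F\,dx$.*

*(b) Every admissible family is generated by a sequence $u_n\rightharpoonup u$ with $|\nabla u_n|^q$ equi-integrable.*

Part (b) is the scalar case of the Kinderlehrer–Pedregal theorem. Its Jensen condition is automatic here, since scalar quasiconvex functions are convex.

**Proposition 2** (Alberti [2]) *Let $U\subset\mathbb R^N$ be open and bounded, $G:U\to\mathbb R^N$ measurable, and $\varepsilon>0$. There is $w\in C^1(U)$ with $\nabla w=G$ outside a set of measure less than $\varepsilon$.*

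We also use the Jankov–von Neumann selection theorem [16]. If $\Gamma\subset\mathbb R^d\times\mathbb R^m$ is Borel, its projection on $\mathbb R^d$ is Lebesgue measurable, and $\Gamma$ contains the graph of a Lebesgue measurable map defined on that projection.

## 3 Closedness of the solution map

We introduce the following condition on the family $(f_p)$.

**(L)** If $u_n\rightharpoonup u$, $\chi_n\in T_{k_n}(u_n)$ and $\liminf_n\langle\chi_n,u-u_n\rangle\ge0$, then
$$\limsup_n\langle\chi_n,v-u_n\rangle\le f_\infty(u,v),\qquad\forall v\in X.$$

*Remark 1* Suppose $f_p=f$ for all $p$. Since $\langle\chi_n,v-u_n\rangle\le f(u_n,v)$, topological pseudomonotonicity of $f$ implies (L). If $f(u,v)=\langle Au,v-u\rangle$, then (L) is exactly the pseudomonotonicity of $A$. In general, (L) is a parametric form of the generalized pseudomonotonicity of Browder and Hess [10]. The proof of its sufficiency below is the standard one.

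**Theorem 1** *Under (F), the following statements are equivalent:*

*(a) condition (L) holds;*

*(b) the solution map is closed at $\infty$ whenever $D_n\xrightarrow{M}D_\infty$ and $\ell_n\to\ell_\infty$ in norm;*

*(c) the solution map is closed at $\infty$ whenever the load is constant and the $D_n$ are triangles, possibly degenerate, converging in Mosco's sense to a segment $D_\infty$.*

*Proof* (a)⇒(b). Let $u_n\in S_{k_n}(D_{k_n},\ell_{k_n})$ and $u_n\rightharpoonup u$, so that $u\in D_\infty$. Take $\chi_n$ from Lemma 1. This sequence is bounded. For $v\in D_\infty$, test with points $v_n\in D_{k_n}$ converging to $v$ in norm. We obtain
$$\liminf_n\langle\chi_n,v-u_n\rangle\ge\langle\ell_\infty,v-u\rangle .$$
For $v=u$ this is the premise of (L). Hence $f_\infty(u,v)\ge\langle\ell_\infty,v-u\rangle$ for all $v\in D_\infty$.

The implication (b)⇒(c) is clear.

(c)⇒(a). Suppose that (L) fails. Passing to a subsequence, we have $u_n\rightharpoonup u$, $\chi_n\in T_{k_n}(u_n)$, $v\in X$ and $c\in\mathbb R$ with
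$$\liminf_n\langle\chi_n,u-u_n\rangle\ge0,\qquad f_\infty(u,v)<c<\liminf_n\langle\chi_n,v-u_n\rangle. \tag{3}$$
The two terms compared with $c$ are continuous in $v$, so we may assume $v\ne u$. Observe that
$$v\in D,\quad\langle\ell,v-u\rangle=c\quad\Longrightarrow\quad u\notin S_\infty(D,\ell). \tag{4}$$

Fix $\ell$ with $\langle\ell,v-u\rangle=c$. After deleting finitely many terms, $\langle\chi_n-\ell,v-u_n\rangle\ge\delta$ for some $\delta>0$. The negative part $\beta_n$ of $\langle\chi_n-\ell,u-u_n\rangle$ tends to $0$. Put
$$s_n=\frac{\beta_n}{\delta+\beta_n},\qquad y_n=u+s_n(v-u).$$
Then $y_n\to u$ and $\langle\chi_n-\ell,y_n-u_n\rangle\ge s_n\delta-(1-s_n)\beta_n=0$.

Let $D_{k_n}=\operatorname{conv}\{u_n,y_n,v\}$, and let $D_p=[u,v]$ for all other $p\in P$. Then $D_n\xrightarrow{M}D_\infty$, and $u_n\in S_{k_n}(D_{k_n},\ell)$ by Lemma 1. By (4), this contradicts (c). □

For variational inequalities, no choice of approximations can compensate for a limit that is not pseudomonotone.

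**Corollary 1** *Let $f_p(u,v)=\langle A_pu,v-u\rangle$, where the $A_p$ are uniformly bounded on bounded sets, and assume statement (c) of Theorem 1.*

*(i) The operator $A_\infty$ is pseudomonotone, and $A_nu\overset{*}{\rightharpoonup}A_\infty u$ for every $u$.*

*(ii) If $X$ is reflexive and $(A_n)$ is norm equicontinuous at $u$, then $A_nu\to A_\infty u$ in norm.*

*Proof* (i) Condition (L) for the constant sequence $u_n=u$ gives the weak* convergence. Let $(u_n)$ satisfy (1) for $A_\infty$, and fix $v$. Choose $(k_n)$ such that
$$|\langle A_{k_n}u_n-A_\infty u_n,z-u_n\rangle|\le1/n\qquad\text{for } z\in\{u,v\}.$$
Then (L) gives $\limsup_n\langle A_\infty u_n,v-u_n\rangle\le\langle A_\infty u,v-u\rangle$.

(ii) Otherwise there are $\delta>0$, indices $k_n$ and unit vectors $z_n\rightharpoonup z$ with $\langle A_{k_n}u-A_\infty u,z_n\rangle\le-3\delta$. Choose $\varepsilon>0$ such that $\|A_k(u+y)-A_ku\|\le\delta$ for all $k\in\mathbb N$ and $\|y\|\le2\varepsilon$. The points $u_n=u+\varepsilon(z_n-z)$ converge weakly to $u$. Using (i), we get
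$$\liminf_n\langle A_{k_n}u_n,u-u_n\rangle\ge\varepsilon(3\delta-2\delta)>0.$$
This contradicts (L) with $v=u$. □

The next two examples compare (L) with the hypotheses of [7]. In both, $X$ is a Hilbert space with orthonormal basis $(e_n)_{n\ge0}$.

*Example 1* For a general bifunction, only the linearization matters. If $f_p(u,v)=\|v-u\|^2$, then $T_p(u)=\{0\}$ and (L) holds. This function is not topologically pseudomonotone, because $f_p(e_n,0)=1>f_p(0,0)$.

*Example 2* Let $A_n$ be the orthogonal projection onto $e_n^\perp$, and let $A_\infty=I$. If $u_n\rightharpoonup u$, then
$$\langle A_{k_n}u_n,u-u_n\rangle=-\|A_{k_n}(u_n-u)\|^2+o(1).$$
The premise of (L) therefore gives $A_{k_n}u_n\to u$ in norm, so (L) holds. However, $e_n\in S_n(X,0)$ and $f_n(e_n,0)-f_\infty(e_n,0)=1$. Condition (C) of [7] requires the lower limit of this difference to be nonpositive, so it is not necessary.

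## 4 Parametric variational inequalities

Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain, $1<q<\infty$, $q'=q/(q-1)$, and $X=W^{1,q}(\Omega)$. We consider functions $a$ and $a_0$ on $\Omega\times\mathbb R\times\mathbb R^N$, with values in $\mathbb R^N$ and $\mathbb R$ respectively, such that:

(P1) $a$ and $a_0$ are measurable in $x$ and continuous in $(s,\xi)$;

(P2) $|a(x,s,\xi)|+|a_0(x,s,\xi)|\le C\,(k(x)+|s|^{q-1}+|\xi|^{q-1})$, with $0\le k\in L^{q'}(\Omega)$.

After a change on a null set of $x$, both functions are Borel. They define a bounded continuous operator by
$$\langle Au,w\rangle=\int_\Omega\big(a(x,u,\nabla u)\cdot\nabla w+a_0(x,u,\nabla u)\,w\big)\,dx.$$
Coercivity is not assumed.

**Definition 3** Let $\alpha:\mathbb R^N\to\mathbb R^N$ be continuous and monotone, and let $\beta:\mathbb R^N\to\mathbb R$ be continuous. A set $E\subset\mathbb R^N$ is *flat* if
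$$(\alpha(\lambda)-\alpha(\mu))\cdot(\lambda-\mu)=0,\qquad\forall\lambda,\mu\in E.$$
A point $\xi$ is *singular* if it lies in the relative interior of a flat convex set on which $\beta$ is not affine.

There are no singular points exactly when $\beta$ is affine on every flat segment. We call $(x,s,\xi)$ singular if $\xi$ is singular for $\alpha=a(x,s,\cdot)$ and $\beta=a_0(x,s,\cdot)$.

**Lemma 2** *Let $\alpha,\beta$ be as in Definition 3.*

*(i) The closed convex hull of a flat set is flat, and $\alpha$ is affine on it.*

*(ii) A point $\xi$ is singular if and only if there are a flat set $\{\lambda_1,\lambda_2,\lambda_3\}$ and weights $\theta_i\ge0$ with*
$$\sum\theta_i=1,\qquad\sum\theta_i\lambda_i=\xi,\qquad\sum\theta_i\beta(\lambda_i)\ne\beta(\xi). \tag{5}$$

*Proof* (i) Let $\bar\lambda=\sum\theta_i\lambda_i$ be a finite convex combination of points of a flat set $E$, and put $\bar\alpha=\sum\theta_i\alpha(\lambda_i)$. Flatness gives $\sum\theta_i\,\alpha(\lambda_i)\cdot\lambda_i=\bar\alpha\cdot\bar\lambda$. Hence, for every $\zeta\in\mathbb R^N$,
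$$(\bar\alpha-\alpha(\zeta))\cdot(\bar\lambda-\zeta)=\sum\theta_i(\alpha(\lambda_i)-\alpha(\zeta))\cdot(\lambda_i-\zeta)\ge0. \tag{6}$$
Taking $\zeta=\bar\lambda-te$ with $e$ arbitrary and letting $t\downarrow0$, we get $\bar\alpha=\alpha(\bar\lambda)$. So $\alpha$ is affine on $\operatorname{conv}E$.

For $\zeta\in E$, the sum in (6) vanishes. Thus each point of $E$ forms a flat pair with each point of $\operatorname{conv}E$. It follows that the sum also vanishes for $\zeta\in\operatorname{conv}E$, so $\operatorname{conv}E$ is flat. Both properties pass to the closure.

(ii) If (5) holds, $\xi$ is in the relative interior of $\operatorname{conv}\{\lambda_i:\theta_i>0\}$. This set is flat by (i), and $\beta$ is not affine on it.

Conversely, let $E$ be a flat convex set showing that $\xi$ is singular. Choose $\eta=t\lambda_1+(1-t)\lambda_2$, with $\lambda_1,\lambda_2\in E$ and $0<t<1$, such that $\beta(\eta)\ne t\beta(\lambda_1)+(1-t)\beta(\lambda_2)$. Write $\xi=\tau\eta+(1-\tau)\lambda_3$ with $\lambda_3\in E$ and $0<\tau<1$. This represents $\xi$ once by $\eta,\lambda_3$ and once by $\lambda_1,\lambda_2,\lambda_3$. The two representations give different means of $\beta$, so one of them satisfies (5). □

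**Theorem 2** *Under (P1) and (P2), the operator $A$ is pseudomonotone if and only if both of the following hold:*

**(M)** *for a.e. $x$, the map $a(x,s,\cdot)$ is monotone for every $s$;*

**(R)** *for each $u\in W^{1,q}(\Omega)$, the point $(x,u(x),\nabla u(x))$ is nonsingular for a.e. $x$.*

*Proof* Let $u_n\rightharpoonup u$ generate $(\nu_x)$. Write $\alpha_x=a(x,u(x),\cdot)$, $\beta_x=a_0(x,u(x),\cdot)$, and
$$\Delta(x)=\int\alpha_x(\lambda)\cdot(\lambda-\nabla u(x))\,d\nu_x=\frac12\iint(\alpha_x(\lambda)-\alpha_x(\mu))\cdot(\lambda-\mu)\,d\nu_x\,d\nu_x.$$
The functions $a(\cdot,u_n,\nabla u_n)$ and $a_0(\cdot,u_n,\nabla u_n)$ are bounded in $L^{q'}$, and $u_n\to u$ in $L^q$. By Proposition 1(a), for all $w\in X$,
$$\langle Au_n,w\rangle\to\int_\Omega\Big(\int\alpha_x\,d\nu_x\cdot\nabla w+w\int\beta_x\,d\nu_x\Big)dx. \tag{7}$$
If $|\nabla u_n|^q$ is equi-integrable, we also have
$$\langle Au_n,u_n-u\rangle\to\int_\Omega\Delta\,dx. \tag{8}$$

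*Sufficiency.* Assume (M), (R) and (1). The function
$$F(x,s,\lambda)=\big(a(x,s,\lambda)-a(x,s,\nabla u(x))\big)\cdot(\lambda-\nabla u(x))$$
is nonnegative. Since $a(\cdot,u_n,\nabla u)\to a(\cdot,u,\nabla u)$ in $L^{q'}$,
$$\langle Au_n,u_n-u\rangle=\int_\Omega F(x,u_n,\nabla u_n)\,dx+o(1).$$
By (1), both sides tend to $0$.

Consider any subsequence generating a family $(\nu_x)$. We have $\bar F=\Delta\ge0$, so Proposition 1(a) gives $\Delta=0$ a.e. For a.e. $x$, the support of $\nu_x$ is therefore flat. By Lemma 2, its closed convex hull $E_x$ is flat and $\alpha_x$ is affine on $E_x$.

The barycenter $\nabla u(x)$ lies in the relative interior of $E_x$. Otherwise, some affine function would be nonnegative and nonconstant on $E_x$ and have zero mean. It would then vanish on the support, and hence on $E_x$.

By (R), $\beta_x$ is also affine on $E_x$ for a.e. $x$. Thus (7) gives $Au_n\rightharpoonup Au$ along the subsequence. Every subsequence has a further subsequence of this kind, so (2) holds.

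*Necessity of (M).* Suppose (M) fails. By continuity in $(s,\xi)$, there are rational $s_0$, $\varepsilon>0$, $\lambda$, $\mu$ such that
$$E=\Big\{x:\max_{|s-s_0|\le\varepsilon}(a(x,s,\lambda)-a(x,s,\mu))\cdot(\lambda-\mu)<0\Big\}$$
has positive measure. Let $x_0$ be a density point of $E$, and put $\xi=(\lambda+\mu)/2$ and $u(x)=s_0+\xi\cdot(x-x_0)$. The set $E'=E\cap\{|u-s_0|\le\varepsilon\}$ has positive measure.

Take $\nu_x=\frac12(\delta_\lambda+\delta_\mu)$ on $E'$ and $\nu_x=\delta_\xi$ elsewhere. For the sequence given by Proposition 1(b), the limit (8) is negative. So (1) holds and (2) fails.

*Necessity of (R).* Assume (M). Suppose that, for some $u$, the point $(x,u(x),\nabla u(x))$ is singular on a set that is not null. Choose Borel representatives of $u$ and $\nabla u$. The conditions in Lemma 2(ii) then define a Borel set of points $(x,(\lambda_i),(\theta_i))$. The selection theorem gives measurable $\lambda_i(x)$, $\theta_i(x)$ satisfying them on a set $E$ of positive measure. Shrinking $E$, we may assume that the $\lambda_i$ are bounded.

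Take $\nu_x=\sum\theta_i(x)\delta_{\lambda_i(x)}$ on $E$ and $\nu_x=\delta_{\nabla u(x)}$ elsewhere, and let $(u_n)$ be given by Proposition 1(b). Since $\Delta=0$, (8) gives (1). By (7) and Lemma 2(i),
$$\langle Au_n-Au,w\rangle\to\int_E\Big(\sum\theta_i\beta_x(\lambda_i)-\beta_x(\nabla u)\Big)w\,dx.$$
The bracket vanishes nowhere on $E$, so (2) fails. □

Condition (R) concerns only those singular points that a Sobolev function can reach on a set of positive measure. In two basic cases it can be checked without reference to functions $u$.

**Theorem 3** *Assume (P1), (P2) and (M).*

*(i) If $a$ and $a_0$ do not depend on $s$, then (R) holds if and only if, for a.e. $x$, the function $a_0(x,\cdot)$ is affine on every flat segment of $a(x,\cdot)$.*

*(ii) If $a$ and $a_0$ do not depend on $x$, then (R) holds if and only if*

- *for almost every $s$, the function $a_0(s,\cdot)$ is affine on every flat segment of $a(s,\cdot)$, and*
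- *for every $s$, the point $(s,0)$ is nonsingular.*

*Proof* (i) Sufficiency is immediate. If the condition fails, Lemma 2(ii) and the selection theorem give a measurable choice of singular points $\xi(x)$ on a set of positive measure. By Proposition 2 and a cut-off, some $u\in C_c^1(\Omega)$ satisfies $\nabla u=\xi$ on a subset of positive measure. This violates (R).

(ii) For a null set $Z\subset\mathbb R$ and $u\in W^{1,q}(\Omega)$, one has $\nabla u=0$ a.e. on $u^{-1}(Z)$, see [20, Theorem 6.19]. Hence the two conditions imply (R). Applying (R) to constant functions gives the second condition.

Suppose the first condition fails. For each offending $s$, all relative interior points of some nondegenerate segment are singular, so there is a nonzero singular point. By the selection theorem, there are a bounded set $Z$ of positive measure and a measurable map $\xi:Z\to\mathbb R^N\setminus\{0\}$ with $(s,\xi(s))$ singular. Shrinking $Z$ and relabelling coordinates, we may assume $\xi_N\ne0$ on $Z$.

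We need to solve $\nabla u=\xi(u)$ on a set of positive measure. To do so, we exchange the roles of $u$ and $x_N$. On $Q=(0,1)^{N-1}\times Z$ define
$$G(y,s)=\frac{1}{\xi_N(s)}\big(-\xi_1(s),\dots,-\xi_{N-1}(s),1\big).$$
Proposition 2 gives a $C^1$ function $w$ with $\nabla w=G$ on a set $Q'\subset Q$ of positive measure.

Near a density point of $Q'$ belonging to $Q'$, the map $\Phi(y,s)=(y,w(y,s))$ is a $C^1$ diffeomorphism. Its inverse has the form $(y,t)\mapsto(y,u(y,t))$. Differentiating $u(y,w(y,s))=s$, we find that, for $(y,s)\in Q'$ in this neighborhood,
$$u(\Phi(y,s))=s,\qquad\nabla u(\Phi(y,s))=\xi(s).$$
These points $\Phi(y,s)$ form a set of positive measure. The coefficients do not depend on $x$, so a translation and a cut-off give a function in $C^1_c(\Omega)$ that violates (R). □

We return to parameters. Let $(a^p,a_0^p)$, $p\in P$, satisfy (P1) and (P2) with $C$ and $k$ independent of $p$. Let $A_p$ be the corresponding operators, and put $f_p(u,v)=\langle A_pu,v-u\rangle$. The convergence hypothesis of [7], written for the exponent $q$, is

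**(h)** $|a^n-a^\infty|+|a_0^n-a_0^\infty|\le\varepsilon_n\,(k(x)+|s|^{q-1}+|\xi|^{q-1})$, with $\varepsilon_n\to0$.

**Corollary 2** *(i) Under (h), statement (b) of Theorem 1 holds if and only if $(a^\infty,a_0^\infty)$ satisfies (M) and (R).*

*(ii) Let $q=2$, and do not assume (h). Suppose that $a^n,a_0^n$ are Lipschitz in $(s,\xi)$ and that $a^n$ is strongly monotone in $\xi$, with constants independent of $n,x,s$. Then statement (b) holds if and only if $A_nu\to A_\infty u$ in norm for every $u$.*

*Proof* (i) By (h), $A_n\to A_\infty$ uniformly on bounded sets. So (L) is equivalent to pseudomonotonicity of $A_\infty$, and Theorems 1 and 2 apply.

(ii) Necessity follows from Corollary 1(ii). For sufficiency, the hypotheses give $\gamma,C'>0$ such that
$$\langle A_nw-A_nu,w-u\rangle\ge\gamma\|\nabla(w-u)\|_{L^2}^2-C'\|w-u\|_{L^2}^2.$$
Since $A_nu\to A_\infty u$ in norm, the premise of (L) then yields $u_n\to u$ in $X$. Hence $A_{k_n}u_n\to A_\infty u$, and (L) holds. □

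The following example shows that pseudomonotonicity cannot be decided by freezing the value of $u$ in the coefficients.

*Example 3* Let $q=2$, and let $Z\subset\mathbb R$ be nonempty and closed. Let $\pi$ be the projection onto a closed ball $B\subset\mathbb R^N$ of positive radius. Define the Lipschitz-in-$\xi$ coefficients
$$a(s,\xi)=\xi-\pi(\xi)+\min\{1,\operatorname{dist}(s,Z)\}\,\xi,\qquad a_0(s,\xi)=s+e^{-|\xi|^2}.$$
For $s\notin Z$, the flux is strictly monotone. For $s\in Z$, it is firmly nonexpansive, so its flat sets are those on which it is constant. These are the subsets of $B$ and the singletons.

The function $a_0(s,\cdot)$ is affine on no nondegenerate segment, so the singular set is $Z\times\operatorname{int}B$. By Theorems 2 and 3,
$$A\text{ is pseudomonotone}\iff |Z|=0\ \text{ and }\ 0\notin\operatorname{int}B.$$
Take $0\notin\operatorname{int}B$ and let $Z$ be a Cantor set. Then closedness for all convergent domains and loads holds if $Z$ is null, and fails if $Z$ has positive measure. In both cases, the operator frozen at any $s\in Z$ is not pseudomonotone.

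## 5 The case of constant domains

The domains in the proof of Theorem 1 were moved to follow the sequence $(u_n)$. We now show that one domain and one real parameter suffice. We need an assumption that involves only norm convergence:

**(U)** If $u_n\to u$ in norm, then $\limsup_nf_{k_n}(u_n,v)\le f_\infty(u,v)$ for all $v\in X$.

**Theorem 4** *Under (F) and (U), statements (a)–(c) of Theorem 1 are equivalent to:*

*(d) for every nonempty weakly compact convex set $K$, all $\ell,h\in X^*$ and all real $t_n\to t_\infty=0$, the map $p\mapsto S_p(K,\ell+t_ph)$ is closed at $\infty$.*

The proof turns a sequence violating (L) into a sequence of exact solutions. We choose two functionals that map the sequence onto a parabola. The tangent lines of the parabola then supply the loads.

**Lemma 3** *Let $w_n\rightharpoonup0$ with $\inf_n\|w_n\|>0$, and let $(\chi_n)\subset X^*$ be bounded with $\limsup_n\langle\chi_n,w_n\rangle\le0$. Let $z\ne0$ and $c<\liminf_n\langle\chi_n,z-w_n\rangle$. After passing to a subsequence, there are $\ell,h\in X^*$ such that $\langle\ell,z\rangle=c$ and, for all large $n$,*
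$$\langle\chi_n-\ell-2^{-n}h,\,w-w_n\rangle\ge0,\qquad\forall w\in K_0:=\overline{\operatorname{conv}}\,\{z,w_1,w_2,\dots\}. \tag{9}$$
*The set $K_0$ is weakly compact and contains $0$.*

*Proof* The last assertion follows from the theorems of Krein and Mazur.

By the Bessaga–Pełczyński selection principle [3], we may assume that $(w_n)$ is a basic sequence. The closed spans of its tails intersect in $\{0\}$. After deleting finitely many terms, we thus have $z\notin Y:=\overline{\operatorname{span}}\{w_n\}$. Choose $z^*\in X^*$ vanishing on $Y$ with $\langle z^*,z\rangle=1$.

Since $Y$ is separable, we may assume that $(\chi_n)$ converges pointwise on $Y$. Extend the limit to $\chi\in X^*$ and put $g_n=\chi_n-\chi$. Then $\langle g_n,w_m\rangle\to0$ when either index is fixed and the other tends to infinity. Also $\limsup_n\langle g_n,w_n\rangle\le0$. By induction we pass to a subsequence such that
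$$\langle g_n,w_n\rangle\le4^{-n-2},\qquad|\langle g_n,w_m\rangle|,\ |\langle g_m,w_n\rangle|\le4^{-n-2}\quad(m<n).$$
Put $t_n=2^{-n}$. For $m\ne n$ and $j=\min\{m,n\}$ we have $|t_m-t_n|\ge2^{-j-1}$. Therefore
$$\langle g_n,w_m-w_n\rangle\ge-\tfrac18\,4^{-j}\ge-\tfrac12(t_m-t_n)^2. \tag{10}$$

The subsequence is basic and bounded away from zero. Its coefficient functionals thus have uniformly bounded extensions $w_m^*\in X^*$. Define
$$h=\sum_mt_mw_m^*,\qquad\ell=\chi-\frac12\sum_mt_m^2w_m^*+\gamma z^*,$$
where $\gamma$ is chosen so that $\langle\ell,z\rangle=c$. For all $m$ and $n$,
$$\begin{aligned}\langle\chi_n-\ell-t_nh,w_m-w_n\rangle&=\langle g_n,w_m-w_n\rangle+\tfrac12(t_m^2-t_n^2)-t_n(t_m-t_n)\\&=\langle g_n,w_m-w_n\rangle+\tfrac12(t_m-t_n)^2.\end{aligned}$$
This is nonnegative by (10). Moreover,
$$\langle\chi_n-\ell-t_nh,z-w_n\rangle=\langle\chi_n,z-w_n\rangle-c+o(1),$$
which is positive for large $n$. So the inequality in (9) holds at all generators of $K_0$, and hence on $K_0$. □

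*Proof of Theorem 4* Clearly (b) implies (d). Suppose that (L) fails, and take data as in (3) with $v\ne u$.

No subsequence of $(u_n)$ converges to $u$ in norm. Otherwise, $\langle\chi_n,v-u_n\rangle\le f_{k_n}(u_n,v)$ and (U) would contradict (3). After deleting finitely many terms, we can apply Lemma 3 with $w_n=u_n-u$ and $z=v-u$.

Put $K=u+K_0$. By (9) and Lemma 1, $u_n\in S_{k_n}(K,\ell+2^{-n}h)$ for large $n$. By (4), $u\notin S_\infty(K,\ell)$. Taking $t_{k_n}=2^{-n}$, and $t_p=0$ for all other $p$, we see that (d) fails. □

Hypothesis (U) cannot be omitted.

*Example 4* In the Hilbert space of Sect. 3, let $A_pu=e_0$ for all $p$ and $u$, except that $A_n(e_n/n)=e_n$ for $n\ge1$. Condition (L) fails for $u_n=e_n/n$ and $v=-e_0$.

Suppose that infinitely many of the points $e_n/n$ belong to $S_n(K,\ell+t_nh)$. Then $0\in K$, and testing with $0$ gives $1\le\langle\ell+t_nh,e_n\rangle\to0$, which is impossible. All other solutions solve the problem with the constant operator $e_0$. Hence (d) holds.

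### 5.1 Applications

Let $A$ be a single operator, with solution sets $S(K,\ell)$. We say that the family $S(K,\ell+th)$, $t\in\mathbb R$, is *generalized Hadamard well-posed at* $0$ for a given topology if every sequence $u_n\in S(K,\ell+t_nh)$ with $t_n\to0$ has a subsequence converging to an element of $S(K,\ell)$.

**Corollary 3** *Let $A:X\to X^*$ be bounded and demicontinuous. Consider all families $S(K,\ell+th)$ with $K$ nonempty, weakly compact and convex, and $\ell,h\in X^*$.*

*(i) They are all closed at $t=0$ if and only if they are all generalized Hadamard well-posed at $0$ for the weak topology. This happens if and only if $A$ is pseudomonotone.*

*(ii) They are all generalized Hadamard well-posed at $0$ for the norm topology if and only if $A$ is of class $(S_+)$.*

*Proof* (i) Demicontinuity gives (U), so Theorem 4 and Remark 1 apply. Closedness and weak well-posedness agree because $K$ is weakly sequentially compact.

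(ii) Let $A$ be of class $(S_+)$. Any sequence of solutions with $t_n\to0$ has a subsequence converging weakly to some $u\in K$. Testing with $u$ gives (1), so this subsequence converges in norm. By demicontinuity, $u\in S(K,\ell)$.

If $A$ is not of class $(S_+)$, there is a sequence satisfying (1) with $\inf_n\|u_n-u\|>0$. Apply Lemma 3 to $w_n=u_n-u$ and $\chi_n=Au_n$, with any $z\ne0$ and a sufficiently negative $c$. We obtain solutions on $u+K_0$ that have no norm convergent subsequence. □

For the differential operators of Sect. 4, (h) implies (U). Under (h), conditions (M) and (R) for the limit coefficients are therefore also equivalent to (d).

Finally, we ask whether the parameter can be removed altogether. By [7, Lemma 1], topological pseudomonotonicity makes each individual solution set closed. The converse is false, even if all solution sets are nonempty and norm compact.

*Example 5* In the Hilbert space of Sect. 3, let $B$ be a compact self-adjoint operator with $\langle Bu,u\rangle>0$ for $u\ne0$. Put
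$$Au=(\|u\|^2-1)^2u+Bu.$$
On $H_0^1(\Omega)$, this includes the degenerate Kirchhoff operator $-(\|\nabla u\|_{L^2}^2-1)^2\Delta u+u$. We claim that $S(D,\ell)$ is nonempty and norm compact for every nonempty closed convex $D$ and every $\ell$, but that $A$ is not pseudomonotone.

The operator $A$ is the gradient of $\frac16(\|u\|^2-1)^3+\frac12\langle Bu,u\rangle$. This functional is weakly sequentially lower semi-continuous and grows superlinearly, so $S(D,\ell)\ne\emptyset$. Testing with a fixed point of $D$ shows that $S(D,\ell)$ is bounded. It is norm closed because $A$ is continuous.

Let $u_n\in S(D,\ell)$, with $u_n\rightharpoonup u$ and $r_n=\|u_n\|^2\to r$, and put $\varphi_n=(r_n-1)^2$. Adding the inequalities satisfied by $u_n$ and $u_m$ gives
$$0\ge\frac{\varphi_n+\varphi_m}{2}\|u_n-u_m\|^2+\frac{\varphi_n-\varphi_m}{2}(r_n-r_m)+\langle B(u_n-u_m),u_n-u_m\rangle. \tag{11}$$
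Suppose $r>\|u\|^2$. Since $\lim_n\lim_m\|u_n-u_m\|^2=2(r-\|u\|^2)$, there are $n,m$ with $\|u_n-u_m\|^2>|r_n-r_m|$. As $|\varphi_n-\varphi_m|\le\varphi_n+\varphi_m$, the right-hand side of (11) is then positive, a contradiction. So $r=\|u\|^2$ and $u_n\to u$ in norm. This proves compactness.

Now take $u=e_0/\sqrt2$ and $u_n=(e_0+e_n)/\sqrt2$. Then $Au_n=Bu_n\to Bu$ in norm, so (1) holds. But $Au=\frac14u+Bu\ne Bu$, so (2) fails.

Thus neither solvability nor compactness of the individual problems detects the failure of pseudomonotonicity. By Corollary 3, it is detected on one fixed domain by moving the load along one line.
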